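# Where convex programming hierarchies stop: entropy lower bounds for variational methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex variational method bounds a log-partition function by relaxing two objects, the marginal polytope and the entropy. Known lower bounds against all such methods exploit the polytope. We prove that *entropy alone* defeats every small relaxation. Our examples are ferromagnets, so their ground states are trivial.

For ferromagnets with many-spin interactions on $n$ spins, at any fixed temperature, every linear or semidefinite relaxation of size $\exp(n^{0.39})$ has worst-case error at least $(1-\epsilon)n\log 2$. Replacing the entropy by the constant $n\log 2$ does essentially as well. For the Ashkin–Teller ferromagnet, a *pairwise* model with four states, relaxations of this size err by $\Omega(n/\log^3 n)$, and those of polynomial size err by $\Omega(n/(\log\log n)^3)$.

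The bounds are unconditional and allow any hierarchy and any entropy surrogate. They separate convex relaxations from known counting algorithms. The proof shows that bounded independence fools the value of every small semidefinite program, but does not fool entropy.

## 1 Introduction

The partition function of a graphical model is the sum of the weights of all its configurations. By the Gibbs variational principle, its logarithm is the maximum, over distributions, of average energy plus entropy. A convex variational method replaces distributions by a tractable convex set, and entropy by a concave surrogate. Examples include the tree-reweighted and log-determinant bounds (Wainwright and Jordan, 2008) and conditional entropy decompositions (Globerson and Jaakkola, 2007).

Risteski (2016) combined the Sherali–Adams and Lasserre hierarchies with a surrogate based on the chain rule, and obtained guarantees for dense and low threshold rank Ising models. Li and Risteski (2016) and Jain, Koehler and Risteski (2019) developed this approach. Convex programs also underlie recent deterministic approximations of the permanent (Dong and Jain, 2026; Kudria, Luo and Majid, 2026). These results suggest a general question:

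> If the ground state is easy for convex programs, and the partition function can be approximated by some algorithm, is there always a small convex program that approximates it?

Existing lower bounds do not answer this. Bounds on extended formulations (Yannakakis, 1991; Lee, Raghavendra and Steurer, 2015) and evidence against certification (Bandeira, Kunisky and Wein, 2020) apply to partition functions after one lowers the temperature. What they exploit is that the *energy* is hard to bound.

We make two contributions.

First, we answer the question negatively. For certain ferromagnets, no small relaxation improves appreciably on the trivial entropy bound. A nearly linear error persists for a classical pairwise model. To our knowledge, these are the first lower bounds against all convex variational methods in which the only obstacle is entropy.

Second, we give a short proof that polylogarithmic independence fools the optimal value of a semidefinite program, in the spirit of Braverman's (2010) theorem for circuits. The idea of using bounded independence against formulations comes from a recent preprint (arXiv:2612.35578), which proves fully exponential bounds for optimization problems such as Max-3-LIN. We claim no priority for that principle, and our exponent is weaker. Our proof is self-contained and gives the form needed for entropy.

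## 2 Overview of results

A *ferromagnet* consists of a family $\mathcal E$ of subsets of $[n]$ and couplings $J_e\ge 0$. Its partition function is

$$\mathcal Z(J)=\sum_{x\in\{-1,1\}^n}\exp\Big(\sum_{e\in\mathcal E}J_e\,x_e\Big),\qquad x_e=\prod_{i\in e}x_i .$$

The all-plus configuration is a ground state. Hence $\sum_eJ_e+n\log 2$ is an upper bound on $\log\mathcal Z(J)$, with error at most $n\log2$.

A *relaxation of size $r$* is a semidefinite program on $r\times r$ matrices whose value bounds $\log\mathcal Z(J)$ from above, and in which $J$ enters only through the average energy. Section 3.1 gives the definition. Our first result says that the trivial bound is essentially optimal.

**Theorem 1.** *For all $\beta,\epsilon>0$ there is $c>0$ such that, for every large $n$, some explicit family $\mathcal E$ of $O(n^2)$ sets has the following property. Every relaxation of size at most $\exp(c(n/\log n)^{2/5})$ has error at least $(1-\epsilon)n\log 2$ at some $J\in\{0,\beta\}^{\mathcal E}$ with $O(n)$ nonzero entries.*

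The sets in Theorem 1 are large, so we next turn to pairwise models. In the *Ashkin–Teller model* (Ashkin and Teller, 1943), each vertex $v$ of a graph carries a state $(x_v,x'_v)\in\{-1,1\}^2$. An edge $uv$ contributes

$$J^1_{uv}\,x_ux_v+J^2_{uv}\,x'_ux'_v+J^3_{uv}\,x_ux'_ux_vx'_v$$

to the exponent, and we take all couplings nonnegative. The case $J^1=J^2=J^3$ is the four-state Potts model.

**Theorem 2.** *There are constants $c,C>0$ such that, whenever $K\ge C$ and $N\ge CK\log^4K$, some explicit graph with $N$ vertices and $O(N)$ edges has the following property. Every relaxation of its Ashkin–Teller model of size at most $\exp(K^{2/5}/\log K)$ has error at least $cN/\log^3K$ at some couplings in $[0,C\log\log K]$.*

Taking $K=N/\log^5N$ and $K=\log^3N$ gives the two bounds in the abstract. In contrast, the algorithm of Liu and Yin (2026) approximates the partition functions in both theorems within a factor $1.01$ in time $\exp(\tilde O(n^{1/3}))$. See Section 5.

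Both theorems rest on the next statement. A *spectrahedron of size $r$* is a nonempty intersection of the cone of $r\times r$ positive semidefinite matrices with an affine subspace.

**Theorem 3.** *Let $\mathcal S$ be a spectrahedron of size $r$ and $\Sigma$ a finite set. Let $\ell_0$ and $\ell_{t,y}$, for $t\in[m]$ and $y\in\Sigma$, be affine functions on $\mathcal S$. Suppose that $\ell_0$ is bounded above, that $\ell_{t,y}\ge0$, and that $\sum_t\ell_{t,a_t}\le W$ for every $a\in\Sigma^m$. Put*

$$\ell_a=\ell_0+\sum_t\ell_{t,a_t},\qquad \operatorname{val}(a)=\sup_{\mathcal S}\ell_a .$$

*Let $a$ be uniform and $b$ be $K$-wise independent on $\Sigma^m$. If $0<\tau\le1/2$ and*

$$K\ge C_0\,\tau^{-3/2}\log^{5/2}(r/\tau),\tag{1}$$

*where $C_0$ is an absolute constant, then $|\mathbb E\operatorname{val}(a)-\mathbb E\operatorname{val}(b)|\le2\tau W$.*

### 2.1 Outline of the techniques

A string $a$ selects which couplings are switched on. We arrange that the ground states are the bivariate polynomials of bounded degree that vanish at all points $(t,a_t)$.

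For a uniformly random string there are almost no such polynomials. If $a$ is a Reed–Solomon codeword, the points lie on a curve of low degree, and there are exponentially many. This is the dimension count behind Sudan's (1997) list decoder. A random codeword is $K$-wise independent, so by Theorem 3 a small relaxation has nearly the same average value in both cases. It must therefore report a large entropy on random strings, where there is almost none.

To prove Theorem 3, we regard the optimal dual solution as a positive semidefinite function of $a$. As in Lee, Raghavendra and Steurer (2015), the task is to approximate it by squares of low-degree functions. We alternate a little noise with the identity $A=A^2+(A-A^2)$. Each round splits off a square and shrinks the remainder by a factor of four, so the accuracy improves exponentially.

## 3 Preliminaries

Logarithms are natural unless a base is given.

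### 3.1 Variational methods and their size

The Gibbs principle states that

$$\log\mathcal Z(J)=\max_\mu\Big\{\sum_eJ_e\,\mathbb E_\mu[x_e]+H(\mu)\Big\}.$$

**Definition.** A *formulation of size $r$* for $\mathcal E$ consists of a spectrahedron $\mathcal S$ of size $r$, affine functions $z_e:\mathcal S\to[-1,1]$, and an affine function $h:\mathcal S\to\mathbb R$ that is bounded above. Its value is

$$F(J)=\sup_{M\in\mathcal S}\Big\{\sum_eJ_ez_e(M)+h(M)\Big\}.$$

It is a *relaxation* if $F(J)\ge\log\mathcal Z(J)$ for all $J\ge0$. Its *error* at $J$ is $F(J)-\log\mathcal Z(J)$.

The $z_e$ are pseudo-moments and $h$ is a pseudo-entropy. A formulation may depend arbitrarily on $\mathcal E$, and need not be symmetric or efficiently constructible. Linear programs are the case of diagonal matrices.

Concave surrogates are included by adding variables. Local entropies and local conditional entropies are sums of terms $u\log(v/u)$ with $0\le u\le v\le1$. For every positive integer $D$,

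$$u\log\frac vu\;\le\;\min_{\lambda\in\{1/D,\,2/D,\dots,1\}}\big(\lambda v-u-u\log\lambda\big)\;\le\;u\log\frac vu+\frac1D .$$

The first inequality is $\log x\le x-1$. For the second, choose $\lambda\in[u/v,\,u/v+1/D]$. Thus each term can be replaced by $D$ linear inequalities, and sums and minima of such terms are also linearly representable.

In particular, consider level $k$ of the Sherali–Adams or Lasserre hierarchy with the surrogate of Risteski (2016). It has a formulation of size $n^{O(k)}$ whose value is larger by at most $1$.

We identify spins with bits in $\mathbb F_2$. Each set $e$ then becomes a homogeneous linear equation, which holds exactly when $x_e=1$. Define

$$\Psi(J)=\log\mathcal Z(J)-\sum_eJ_e=\log\sum_{u\in\mathbb F_2^n}\exp\Big(-2\sum_{e\text{ violated by }u}J_e\Big).$$

**Lemma 4.** *Suppose that $J$ equals $\beta$ on a system of equations with $2^\kappa$ solutions, and is zero elsewhere. Then*

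$$\kappa\log2\le\Psi(J)\le\kappa\log2+ne^{-2\beta}.$$

*Proof.* The solutions give the lower bound. For the upper bound, keep only $n-\kappa$ linearly independent equations. Each pattern of violations among them occurs $2^\kappa$ times, so the sum is at most $2^\kappa(1+e^{-2\beta})^{n-\kappa}$. ∎

### 3.2 Bounded independence and noise

A random string in $\Sigma^m$ is *$K$-wise independent* if any $K$ of its coordinates are jointly uniform. A function on $\Sigma^m$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. A function of degree at most $K$ has the same mean under a $K$-wise independent distribution as under the uniform one.

Norms refer to the uniform distribution. For a matrix-valued function we write $\|A\|_p=(\mathbb E|A(a)|_F^p)^{1/p}$, where $|\cdot|_F$ is the Frobenius norm.

Let $\mathbb E_t$ average over coordinate $t$, and set

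$$\Delta=\sum_t(I-\mathbb E_t),\qquad T_w=e^{-w\Delta}.$$

The eigenspaces of $\Delta$ with eigenvalues $0,\dots,d$ span the functions of degree at most $d$. For real $\sigma\ge0$, the operator $T_\sigma$ resamples each coordinate with probability $1-e^{-\sigma}$. It therefore contracts norms, preserves pointwise semidefinite inequalities, and does not increase degree.

The next estimate is of a known type (Mendel and Naor, 2014; Eskenazis and Ivanisvili, 2020). Its first step is a case of a theorem of Liskevich and Perelmuter (1995). We include the proof.

**Lemma 5.** *Let $f$ be real with $\|f\|_4\le1$, and let $0<\sigma\le1$. There is a real function $p$ of degree at most $d$ with*

$$\|T_\sigma f-p\|_4\le\exp\big(-d(\sigma/6)^{3/2}\big).$$

*Proof.* We first show that $T_w$ is a contraction on complex $L^4$ when $|\arg w|\le\pi/3$.

Regard $u\mapsto u|u|^2$ as a map of the plane. Its derivative is symmetric, with eigenvalues $3|u|^2$ and $|u|^2$, so it turns any vector by at most $\arcsin\frac{3-1}{3+1}=\pi/6$. Integrating along a segment shows that

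$$(u-v)\,\overline{(u|u|^2-v|v|^2)}$$

has argument in $[-\pi/6,\pi/6]$. For a complex function $g$, the number $\mathbb E[\Delta g\cdot\bar g|g|^2]$ is a nonnegative combination of such terms. So for $g=T_{xe^{i\phi}}f$ with $x\ge0$ and $|\phi|\le\pi/3$,

$$\frac d{dx}\|g\|_4^4=-4\operatorname{Re}\Big(e^{i\phi}\,\mathbb E[\Delta g\cdot\bar g|g|^2]\Big)\le0 .$$

By duality, it now suffices to bound $|\varphi(\sigma)|$, where $\varphi(w)=\mathbb E[\psi\,T_wf]$. Here $\|\psi\|_{4/3}\le1$, and $\psi$ is orthogonal to all functions of degree at most $d$. We have

$$\varphi(w)=\sum_{j>d}c_je^{-jw},\qquad |\varphi(w)|\le1\ \text{ when }|\arg w|\le\pi/3 .$$

This sector contains the segment from $2-i\pi$ to $2+i\pi$. Hence $\sum_{j>d}c_jz^j$ is bounded by $1$ on the circle $|z|=e^{-2}$. The Schwarz lemma gives $|\varphi(w)|\le e^{-d}$ whenever $\operatorname{Re}w\ge3$.

Consider $\varphi(w)\exp(d(w/6)^{3/2})$ on the part of the sector where $|w|\le6$. Its modulus is at most $1$ on the straight sides, because $\operatorname{Re}w^{3/2}=0$ there. The same holds on the arc, where $\operatorname{Re}w\ge3$. The maximum principle at $w=\sigma$ finishes the proof. ∎

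## 4 Bounded independence fools convex relaxations

Truncating a positive semidefinite function to low degree need not preserve positivity. The main lemma shows that, after noise, there is an accurate approximation of low degree that is positive semidefinite *everywhere*.

**Lemma 6.** *Let $A$ map $\Sigma^m$ to symmetric $r\times r$ matrices, with $0\preceq A\preceq I$. Let $0<\tau,\eta\le1/2$. There is a function $P$ of degree $O(\tau^{-3/2}\log^{5/2}(r/\eta))$ such that $P\succeq0$ everywhere and $\|T_\tau A-P\|_2\le\eta$.*

*Proof.* Let $k$ be the least integer with $4^{-k}\le\eta/(5r)$. Put

$$\theta=4^{-k},\qquad\sigma=\tau/k,\qquad d=\big\lceil(6/\sigma)^{3/2}\,k\log4\big\rceil .$$

Starting from $A_0=A$, define

$$G_i=T_\sigma A_i,\qquad A_{i+1}=G_i-4^iG_i^2 .$$

The map $x\mapsto x-4^ix^2$ sends $[0,4^{-i}]$ into $[0,4^{-i-1}]$. By induction, $A_i$ and $G_i$ both lie between $0$ and $4^{-i}I$. Unrolling the recursion gives

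$$T_\tau A=A_k+\sum_{i=0}^{k-1}4^i\,T_\sigma^{\,k-1-i}\big[G_i^2\big].$$

Apply Lemma 5 to the entries of $4^iA_i$ on and above the diagonal. We obtain a symmetric matrix function $C_i$ of degree at most $d$ such that $E_i=G_i-C_i$ satisfies $\|E_i\|_4\le r\theta4^{-i}$. Set

$$P=\sum_{i=0}^{k-1}4^i\,T_\sigma^{\,k-1-i}\big[C_i^2\big].$$

This function is positive semidefinite everywhere and has degree at most $2d$.

Since $G_i^2-C_i^2=G_iE_i+E_iG_i-E_i^2$ and $r\theta\le1$,

$$\|G_i^2-C_i^2\|_2\le2\cdot4^{-i}\|E_i\|_2+\|E_i\|_4^2\le3r\theta\,4^{-2i}.$$

Therefore

$$\|T_\tau A-P\|_2\le\sqrt r\,\theta+3r\theta\sum_{i\ge0}4^{-i}\le5r\theta\le\eta .\qquad\blacksquare$$

The first two steps of the next proof are standard (Gouveia, Parrilo and Thomas, 2013; Briët, Dadush and Pokutta, 2015).

**Proof of Theorem 3.** We may assume that $W>0$, and by scaling that $W=1$.

*Factorization.* Restrict to the smallest face of the semidefinite cone containing $\mathcal S$. This does not increase $r$, and it makes the program strictly feasible. By strong duality, for each $a$ there is $A(a)\succeq0$ such that

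$$\operatorname{val}(a)-\ell_a(M)=\operatorname{tr}(A(a)M)\qquad\text{for all }M\in\mathcal S.$$

For every $b\in\Sigma^m$, choose $M_b\in\mathcal S$ with $\ell_b(M_b)\ge\operatorname{val}(b)-\tau/2$. Write $B(b)=M_b$. Any two of the objectives differ by at most $1$, so

$$\operatorname{tr}\big(A(a)B(b)\big)=\operatorname{val}(a)-\ell_a(M_b)\in[0,3].\tag{2}$$

*Rescaling.* Compress both factors to the sum of the ranges of the matrices $A(a)$. Let $\bar A$ maximize the determinant over the convex hull of the $A(a)$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$. This preserves (2).

First-order optimality of $\bar A$ gives $\operatorname{tr}A(a)\le r$. The identity matrix is now a convex combination of the $A(a)$, so (2) gives $\operatorname{tr}B(b)\le3$.

*Positivity.* Write $T=T_\tau$. Apply Lemma 6 to $A/r$ and to $B/3$, with $\eta=\tau/(6r)$. Let $D\ge1$ bound the two resulting degrees. By (1), we may assume $2D\le K$. Let $\Pi$ be the orthogonal projection onto functions of degree at most $D$.

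For $A$ we obtain $P\succeq0$ of degree at most $D$ with

$$\|\Pi TA-P\|_2=\|\Pi(TA-P)\|_2\le r\eta .$$

The function $|\Pi TA-P|_F^2$ has degree at most $K$. Its mean at the $K$-wise independent string $b$ is therefore also at most $(r\eta)^2$. Since $\operatorname{tr}(P(b)B(b))\ge0$ and $|B(b)|_F\le3$, we get

$$\mathbb E\operatorname{tr}\big((\Pi TA)(b)\,B(b)\big)\ge-3r\eta=-\tau/2.\tag{3}$$

Exchanging the roles of the two factors gives

$$\mathbb E\operatorname{tr}\big(A(b)\,(\Pi TB)(b)\big)\ge-\tau/2.\tag{4}$$

*The effect of noise.* Fix a string $c$, and let $c'$ be obtained from it by the resampling that defines $T$. Each coordinate is kept with probability at least $1-\tau$, and $\ell_{t,y}\ge0$. Hence

$$\mathbb E_{c'}\,\ell_{c'}(M_c)\ge\ell_c(M_c)-\tau\ge\operatorname{val}(c)-\tfrac32\tau.\tag{5}$$

*First inequality.* For fixed $b$, the function $a\mapsto\ell_a(M_b)$ has degree at most one. Apply $\Pi T$ to (2) in the variable $a$, and evaluate at $a=b$. By (5),

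$$\operatorname{tr}\big((\Pi TA)(b)B(b)\big)\le(\Pi T\operatorname{val})(b)-\operatorname{val}(b)+\tfrac32\tau .$$

The function $\Pi T\operatorname{val}$ has degree at most $K$, so its mean at $b$ is $\mathbb E\operatorname{val}(a)$. Together with (3), this gives $\mathbb E\operatorname{val}(b)\le\mathbb E\operatorname{val}(a)+2\tau$.

*Second inequality.* Put $f_0(c)=\ell_0(M_c)$ and $f_{t,y}(c)=\ell_{t,y}(M_c)$. By (2), the trace in (4) equals $\operatorname{val}(b)-g(b)$, where

$$g(c)=(\Pi Tf_0)(c)+\sum_{t,y}\mathbf 1[c_t=y]\,(\Pi Tf_{t,y})(c).$$

This function has degree at most $D+1\le K$, so $\mathbb Eg(b)=\mathbb Eg(a)$. The operators $\Pi$ and $T$ are self-adjoint, and $\Pi$ fixes functions of degree at most one. Hence $\mathbb Eg(a)=\mathbb E\,\ell_{a'}(M_a)$, where $a'$ is a noisy copy of $a$.

By (5), this is at least $\mathbb E\operatorname{val}(a)-\frac32\tau$. Now (4) gives $\mathbb E\operatorname{val}(b)\ge\mathbb E\operatorname{val}(a)-2\tau$. ∎

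We will apply the theorem in the following form.

**Proposition 7.** *Let $\mathcal E_0$ and $\mathcal E_{t,y}$ be subsets of $\mathcal E$, with $|\mathcal E_{t,y}|=w$. Suppose that $\mathcal E_0,\mathcal E_{1,a_1},\dots,\mathcal E_{m,a_m}$ are disjoint for each $a\in\Sigma^m$. Let $J^a$ equal $\beta$ on their union and zero elsewhere.*

*Let $a$ be uniform and $b$ be $K$-wise independent. If (1) holds, then every relaxation of size $r$ has, at one of these coupling vectors, error at least*

$$\mathbb E\,\Psi(J^b)-\mathbb E\,\Psi(J^a)-4\tau\beta wm .$$

*Proof.* Take

$$\ell_{t,y}=\beta\sum_{e\in\mathcal E_{t,y}}(1+z_e),\qquad\ell_0=h+\beta\sum_{e\in\mathcal E_0}z_e-\beta wm,\qquad W=2\beta wm .$$

Then $\operatorname{val}(a)=F(J^a)$, and Theorem 3 gives

$$\mathbb EF(J^a)\ge\mathbb EF(J^b)-2\tau W\ge\mathbb E\log\mathcal Z(J^b)-2\tau W .$$

Subtract $\mathbb E\log\mathcal Z(J^a)$, and note that $\sum_eJ^a_e$ does not depend on $a$. ∎

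### 4.1 Ferromagnets with many-spin interactions

We now build a model whose entropy is not fooled.

Let $q=2^s$, and fix a basis $\alpha_1,\dots,\alpha_s$ of $\mathbb F_q$ over $\mathbb F_2$. Write $|v|$ for the number of nonzero coordinates of $v\in\mathbb F_q$ in this basis. Take $\Sigma=\mathbb F_q$, and index the coordinates of a string by $m\le q$ distinct field elements $t$.

For $L\ge2$, define

$$V=\{Q\in\mathbb F_q[X,Y]:\deg_XQ<KL,\ \deg_YQ<L\},$$

$$\mathcal C(a)=\{Q\in V:Q(t,a_t)=0\text{ for all }t\}.$$

Thus $\dim V=KL^2$. From now on $b_t=p(t)$, where $p$ is a uniformly random polynomial of degree less than $K$. This string is $K$-wise independent.

**Lemma 8.** *Let $0\le\lambda<1$ and $\gamma=1-\log_2(1+\lambda)$. Suppose that $q\ge L^{2/\gamma}$ and $m\ge KL+2KL^2/\gamma$. Then:*

1. *$|\mathcal C(b)|\ge q^{K(L-1)^2}$ for every $p$.*
2. *For uniform $a$, $\ \mathbb E\sum_{Q\in V}\lambda^{\sum_t|Q(t,a_t)|}\le q^{KL}+1$.*
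3. *For uniform $a$, $\ \mathbb E|\mathcal C(a)|\le2$.*

*Proof.* The linear map $Q\mapsto Q(X,p(X))$ takes values in the polynomials of degree less than $K(2L-1)$. Its kernel lies in $\mathcal C(b)$ and has dimension at least $KL^2-K(2L-1)=K(L-1)^2$. This proves the first claim.

Suppose that $Q$ involves $Y$. Then the coefficient of some positive power of $Y$ is a nonzero polynomial of degree less than $KL$. So $Q(t,Y)$ is nonconstant for at least $m-KL$ indices $t$. For each such $t$, it takes every value fewer than $L$ times, and hence

$$\mathbb E\,\lambda^{|Q(t,a_t)|}\le\frac Lq(1+\lambda)^s=Lq^{-\gamma}\le q^{-\gamma/2}.$$

The polynomials involving $Y$ therefore contribute at most $q^{KL^2-\gamma(m-KL)/2}\le1$ to the expectation in the second claim. Each member of $\mathcal C(a)$ has weight one in that sum, so they also contribute at most $1$ to $\mathbb E|\mathcal C(a)|$.

There are $q^{KL}$ polynomials that do not involve $Y$. Since $m\ge KL$, only the zero polynomial among them lies in $\mathcal C(a)$. The last two claims follow. ∎

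**Proof of Theorem 1.** We may assume $\epsilon<1$. Set $\lambda=e^{-2\beta}$ and $L=\lceil6/\epsilon\rceil$. For large $K$, let $m=KL+\lceil2KL^2/\gamma\rceil$, and choose $q=2^s\in[m,2m)$. Lemma 8 applies.

The spins are the $n=sKL^2$ bits of the coefficients of $Q\in V$. Let $\mathcal E_{t,y}$ consist of the $s$ binary equations expressing $Q(t,y)=0$. Let $\mathcal E$ be their union, and let $\mathcal E_0$ be empty. These equations are distinct, because $V$ contains $1$, $X$ and $Y$. There are $mqs=O(n^2)$ of them, and each $J^a$ uses $ms=O(n)$.

Lemma 8 and Jensen's inequality give

$$\mathbb E\,\Psi(J^b)\ge(1-1/L)^2\,n\log2,\qquad\mathbb E\,\Psi(J^a)\le(n/L+1)\log2 .$$

The difference is at least $(1-\epsilon/2)n\log2-\log2$.

Since $ms=O(n)$, we can choose a constant $\tau=\tau(\beta,\epsilon)$ with $4\tau\beta sm\le\frac\epsilon4n\log2$. Since $K=\Theta(n/\log n)$, condition (1) holds for the stated sizes. Proposition 7 then gives error at least $(1-\frac34\epsilon)n\log2-\log2$.

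Consecutive values of $sKL^2$ have ratio tending to one. Adding $o(n)$ free spins therefore covers every large $n$. ∎

### 4.2 Ashkin–Teller ferromagnets

To obtain pairwise interactions, we compute the long parities by a circuit. Each gate adds vertices without adding entropy, so the circuit must have nearly linear size.

**Proof of Theorem 2.** Take $L=2$, $m=10K$ and $q=2^s\in[m,2m)$. Lemma 8 applies with $\lambda=0$. Write $Q=c_0(X)+c_1(X)Y$.

*A circuit.* We use the additive Fourier transform (Cantor, 1989). The polynomial vanishing exactly on a coset of $\operatorname{span}_{\mathbb F_2}(\alpha_1,\dots,\alpha_i)$ has the form

$$\kappa+\sum_{j=0}^i\kappa_jX^{2^j}.$$

Reducing a polynomial of degree less than $2^{i+1}$ modulo this one takes $O(s2^i)$ additions and multiplications by constants. Descending the binary tree of cosets evaluates $c_0$ and $c_1$ on all of $\mathbb F_q$ in $O(qs^2)$ such operations.

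Each operation costs $O(s^2)$ XOR gates. So a circuit with $O(Ks^4)$ gates computes the bits of all the values $c_0(t)$ and $\alpha_ic_1(t)$.

*Selecting an option.* Add input variables $v_{t,i}\in\mathbb F_q$ for $i\in[s]$. Using $O(Ks^2)$ further gates, impose the fixed equations

$$c_0(t)+\sum_iv_{t,i}=0 .$$

For $y=\sum_iy_i\alpha_i$ with $y_i\in\mathbb F_2$, the option $(t,y)$ imposes

$$v_{t,i}=y_i\,\alpha_ic_1(t)\qquad(i\in[s]).$$

These are $w=s^2$ binary equations. Each one sets a wire equal either to another wire or to zero. Together with the gate equations and the fixed equations, the options $(t,a_t)$ have a solution set in bijection with $\mathcal C(a)$.

*The graph.* Write Ashkin–Teller states as elements of $\mathbb F_2^2$. The three types of coupling require the two endpoints to have equal first coordinates, equal second coordinates, and equal coordinate sums, respectively. These equations are invariant under a common translation. Add a root vertex, and describe all states relative to the state of the root.

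For each wire $u$, create a vertex $[u]$ and join it to the root by an edge of type 2. Its state then has the form $(u,0)$. An equation $u=u'$ becomes an edge of type 1 between $[u]$ and $[u']$. An equation $u=0$ becomes an edge of type 1 to the root.

A gate $u=u'+u''$ uses two new vertices:

1. Join the first to the root by type 1 and to $[u'']$ by type 3. Its state is $(0,u'')$.
2. Join the second to $[u']$ by type 1 and to the first by type 2. Its state is $(u',u'')$.
3. Join the second to $[u]$ by type 3. This imposes $u=u'+u''$.

The graph has $N_0=O(Ks^4)$ vertices and $O(N_0)$ edges. Let $\mathcal E_{t,y}$ be the edges of the option $(t,y)$, and let $\mathcal E_0$ be the edges belonging to no option. The system selected by $a$ has exactly $4|\mathcal C(a)|$ solutions.

*The gap.* Choose $\beta\ge1$ with $\beta=O(\log s)$ and $2N_0e^{-2\beta}\le K$. By Lemmas 4 and 8,

$$\mathbb E\,\Psi(J^b)\ge\log4+Ks\log2,\qquad\mathbb E\,\Psi(J^a)\le\log8+K .$$

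For large $K$, the difference is at least $Ks/2$.

Set $\tau=1/(160\beta s)$, so that $4\tau\beta wm=Ks/4$. If $\log r\le K^{2/5}/\log K$, the right side of (1) is $O(K\beta^{3/2}/\log K)=o(K)$. Proposition 7 therefore gives error at least $Ks/4$.

Finally, take $\lfloor N/N_0\rfloor$ disjoint copies of the graph, all controlled by the same string, and add isolated vertices to reach $N$. Both the gap and $w$ are multiplied by the number of copies, while condition (1) is unchanged. The error is at least

$$\lfloor N/N_0\rfloor\,Ks/4=\Omega(N/\log^3K).\qquad\blacksquare$$

Using one spin per wire in place of the graph proves the same bound for ferromagnets with at most three spins per interaction.

### 4.3 Linear matroids

The same construction says something new about optimization. Rothvoss (2013) showed by counting that some matroid polytopes need exponentially large linear formulations. The preprint arXiv:2612.35578 gives explicit matroids that need nearly exponential size for any fixed approximation factor below two. With a weaker size bound, we obtain polynomially large factors, for linear matroids.

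**Corollary 9.** *For $L\ge4$ and large $K$, put $R=KL^2$. There is an explicit matroid on $O(R^2)$ elements, represented over a finite field, whose independence polytope $\mathcal P$ has the following property. If an affine image $\mathcal K$ of a spectrahedron of size $r$ satisfies $\mathcal P\subseteq\mathcal K\subseteq\frac L4\mathcal P$, then $r\ge\exp(\Omega(K^{2/5}))$.*

*Proof.* Take $m=KL+2KL^2$ and $q=2^s\in[m,2m)$. The elements are the functionals $Q\mapsto Q(t,y)$ on $V$.

Add to $\mathcal K$ the inequality $\sum_{t,y}x_{t,y}\le R$. It is valid for $\mathcal P$ and increases the size by one. Let $\ell_0=0$, $\ell_{t,y}=x_{t,y}$ and $W=R$.

The elements selected by $a$ have rank $R-\log_q|\mathcal C(a)|$. By Lemma 8,

$$\mathbb E\operatorname{val}(a)\ge R-1,\qquad\operatorname{val}(b)\le\tfrac L4K(2L-1)<R/2 .$$

The difference exceeds $R/4$. By Theorem 3, condition (1) must fail for $\tau=1/8$ and size $r+1$. ∎

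## 5 Discussion on interpreting the results

**Comparison with algorithms.** The lower bounds do not reflect the difficulty of counting. Expanding each interaction gives the random-cluster identity

$$\mathcal Z(J)=e^{-\sum_eJ_e}\sum_{A\subseteq\operatorname{supp}J}2^{\,n-\operatorname{rank}_{\mathbb F_2}(A)}\prod_{e\in A}(e^{2J_e}-1).$$

The summand is log-supermodular and can be evaluated by Gaussian elimination. For positive log-supermodular weights on $d$ bits that are exactly evaluable in polynomial time, Liu and Yin (2026, Theorem 1.2) give a randomized $(1\pm\epsilon)$-approximation of the sum in time $\exp(O(d^{1/3}\log^{4/3}d))\operatorname{poly}(1/\epsilon)$.

This applies at every temperature when $O(n)$ couplings are nonzero and the numbers $e^{2J_e}$ are rationals of polynomial length. Relaxations far larger than this running time still miss $\mathcal Z$ by a factor $\exp(\Omega(n/\log^3n))$.

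**Number of levels.** For dense Ising models, $O(1/\epsilon^2)$ levels give error $\epsilon\sum|J_{ij}|$ (Risteski, 2016). For Ashkin–Teller ferromagnets, Theorem 2 shows that guaranteeing error $\epsilon N$ on all graphs requires $\exp(\Omega(\epsilon^{-1/3}))$ levels. This holds for every hierarchy and surrogate whose $k$th level has size $N^{O(k)}$.

**Scope.** The proof of Proposition 7 also covers formulations that are not upper bounds, with half the stated absolute error. It does not cover programs whose constraints depend on the couplings. Nor does it cover very large convex programs accessed through an oracle.

## 6 Conclusion

A trivial ground state and a counting algorithm do not guarantee a small convex variational method. Small relaxations are fooled by bounded independence, and the entropy of a ferromagnet need not be.

The argument falls short of the two-state pairwise ferromagnet and of the permanent. Both have polynomial-time randomized approximation schemes (Jerrum and Sinclair, 1993; Jerrum, Sinclair and Vigoda, 2004). Whether they have polynomial-size relaxations with bounded additive error is left open. We also do not know whether the logarithmic loss in Theorem 2 is necessary.

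## References

- J. Ashkin and E. Teller. Statistics of two-dimensional lattices with four components. *Physical Review*, 1943.
- A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
- M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM*, 2010.
- J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.
- D. Cantor. On arithmetical algorithms over finite fields. *Journal of Combinatorial Theory A*, 1989.
- D. Dong and V. Jain. A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049, 2026.
- A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.
- *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.
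- A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. *AISTATS*, 2007.
- J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.
- V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
- M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 1993.
- M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 2004.
- S. Kudria, J. Luo and M. Majid. Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516, 2026.
- J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
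- Y. Li and A. Risteski. Approximate maximum entropy principles via Goemans–Williamson with applications to provable variational methods. *NeurIPS*, 2016.
- V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the AMS*, 1995.
- J. Liu and Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
- M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS*, 2014.
- A. Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.
- T. Rothvoss. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 2013.
- M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 1997.
- M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 2008.
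- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.
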